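# Lower Bounds for All Orderings of the Multiplicative Schwarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a multiplicative Schwarz method for a finite-dimensional symmetric positive definite problem can gain from the order of its subspace corrections. We count the steps needed to reduce the energy norm of the worst initial error by a prescribed factor, in mean square if the order is random. For fixed relaxation parameter and reduction factor, the greedy order is optimal up to a constant on every space splitting. On every direct splitting, so is the random order with suitable fixed probabilities. With relaxation parameter one, it halves the error in at most seven times as many steps as the best ordering. As the reduction factor tends to one, the constant in this comparison tends to $2\pi$, and to $(8+o(1))\ln q$ for splittings of large redundancy $q$. Both constants are sharp.

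We also treat multilinear multilevel discretizations of diffusion problems on a cube, with $N$ subspaces and coefficient jumps resolved by an exactly solved coarse level. The greedy order needs $\Theta(N)$ steps, whatever the size of the jumps. In three dimensions, the greedy choice among $k$ uniformly drawn subspaces needs $\Theta(N+N^{4/3}/k)$ steps for the worst coefficient.

*Keywords:* subspace correction, Gauss-Southwell, random order, lower bounds, Grothendieck inequality

*MSC:* 65F10, 65N55, 46B07

## 1. Introduction

Griebel and Oswald [4] proved the same convergence estimate for the greedy and the random-order Schwarz iteration. In their experiments the greedy order was clearly faster, and a greedy choice among a few random candidates came close to it. They also pointed to the scaling of the subproblems as a nontrivial issue. This leaves open how far their estimate is from the truth on a given splitting, and whether some other ordering could do much better.

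We show that, for a fixed error reduction, scaling accounts for almost all possible improvement. On every direct splitting, the optimally scaled estimate of [4] is within a constant factor of a lower bound for *all* orderings, including those that know the solution. On redundant splittings, a logarithm of the redundancy can be gained, and no more. Scaling itself can gain a power of the number of unknowns, as a multilevel example shows.

The constant governing a single greedy step is known from matching pursuit [8] and coordinate descent [11], where it is used to show an advantage of greedy over uniform random selection. Upper bounds for the choice among $k$ candidates are given in [2, 5], and optimized probabilities are studied in [1]. Sharpness for a single step does not yield a lower bound for the iteration. The lower bounds in [7, 13, 16] concern particular orderings on specially constructed matrices, and [6] compares fixed with random scans. We know of no earlier comparison of the random order with all adaptive orderings on every splitting.

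Several tools come from other fields. For orthogonal projections, inequality (5) below is Gao's quantum union bound [3], in the form given by O'Donnell and Venkateswaran [12]. The constant $\pi/2$ and its extremal example come from the little Grothendieck theorem, see [10, 15]. Bounds logarithmic in the number of constraints go back to [9]. Grothendieck-type theorems for subspaces with a small annihilator were found by Kisliakov and Pisier, see [15]. We prove directly the quantitative version needed here, which is logarithmic in the redundancy, allows subspaces of any dimension, and has the sharp leading constant.

Section 2 fixes the notation. Section 3 contains the lower bounds and the comparison theorem. Section 4 gives the extremal examples and the multilevel application.

## 2. Space Splittings and Selection Rules

Let $V$ and $V_1,\dots,V_N$ be finite-dimensional real Hilbert spaces with scalar products $a(\cdot,\cdot)$ and $a_i(\cdot,\cdot)$. All the induced norms are denoted by $\|\cdot\|$. Let $R_i:V_i\to V$ be linear maps with $V=\sum_iR_iV_i$, and let $T_i:V\to V_i$ be their adjoints. We call

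$$q:=\sum_i\dim V_i-\dim V$$

the *redundancy* of the splitting. The splitting is *direct* if $q=0$.

In [4], a correction with index $i$ maps the error $e$ to $e-\omega\gamma_i^{-1}R_iT_ie$, where $0<\omega<2$ and $\gamma_i\ge\|R_i\|^2$. Replacing $a_i$ by $\gamma_ia_i$, we may assume $\gamma_i=1$ without changing these steps. Thus

$$e^{(m+1)}=e^{(m)}-\omega R_{i_m}T_{i_m}e^{(m)},\qquad \|R_i\|\le1. \tag{1}$$

Put $\rho_i(v):=\|T_iv\|$. Expanding the square gives the basic estimate of [4],

$$\|e^{(m+1)}\|^2\le\|e^{(m)}\|^2-\omega(2-\omega)\rho_{i_m}(e^{(m)})^2. \tag{2}$$

We speak of *exact solves* if the $R_i$ are isometries. By a *frame* we mean a spanning set of unit vectors, with exact solves on their one-dimensional spans. For $\omega=1$, a frame gives Kaczmarz steps, and a basis gives Gauss-Seidel steps for its Gram matrix.

A *rule* assigns to each initial error a possibly random sequence $i_0,i_1,\dots$. No restriction is placed on the information it uses. For $0<\varepsilon<1$, its *step count* is the least $m$ such that

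$$E\|e^{(m)}\|^2\le\varepsilon^2\|e^{(0)}\|^2\qquad\text{for all }e^{(0)}\in V.$$

We compare the following step counts.

- $M_{\rm opt}$ is the minimum over all rules.
- $M_S$ belongs to the Southwell rule, which maximizes $\rho_i(e^{(m)})$, with ties broken arbitrarily.
- $M_p$ belongs to independent draws from a probability vector $p$, and $M_{\rm rand}:=\min_pM_p$.
- $M_{p,k}$ belongs to the combined rule of [4]. In each step it draws $k$ independent candidates from $p$ and takes one with the largest $\rho_i(e^{(m)})$.

With $p$ and $w$ denoting probability vectors, set

$$\mu_S:=\min_{\|v\|=1}\max_i\rho_i(v)^2,\qquad \mu(p):=\min_{\|v\|=1}\sum_ip_i\rho_i(v)^2,\qquad \mu_*:=\max_p\mu(p),$$

$$\mu_k(p):=\min_{\|v\|=1}\ \max_{w\le kp}\ \sum_iw_i\rho_i(v)^2 .$$

Clearly $0<\mu_*\le\mu_S$ and

$$\mu_k(p)\le\min\{\mu_S,\,k\mu(p)\}. \tag{3}$$

The constant $\lambda_{\min}/\sum_i\gamma_i$ in [4, Theorem 1] equals $\mu(p)$ for $p_i=\gamma_i/\sum_j\gamma_j$, with the original $\gamma_i$. The rescaling $(a_i,\gamma_i)\to(a_i/t_i,t_i\gamma_i)$ changes neither (1) nor the Southwell rule, and it produces every positive $p$. So $\mu_*$ is the supremum of the constants which that theorem can deliver.

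## 3. Main Results and Discussion

Throughout, we write

$$c_-:=\frac{2-\omega}{\omega}\cdot\frac{1-\varepsilon}{1+\varepsilon},\qquad c_+:=\frac{2\ln(1/\varepsilon)}{\omega(2-\omega)}. \tag{4}$$

**Theorem 1** *The following statements hold for every splitting.*

*a) $c_-/\mu_S\le M_{\rm opt}\le M_S\le\lceil c_+/\mu_S\rceil$.*

*b) Every rule that takes, in each step, one of $k$ candidates drawn from $p$ has step count at least $c_-/\mu_k(p)$. Conversely, $M_{p,k}\le\lceil2c_+/\mu_k(p)\rceil$ and $M_p\le\lceil c_+/\mu(p)\rceil$.*

*c) Every rule whose index sequence does not depend on the initial error has step count at least $c_-/\mu_*$.*

**Proof.** Let $e^{(0)}=v$ be a unit vector, take any index sequence, and put

$$x:=\|e^{(m)}\|\le1,\qquad Z:=\sum_{t<m}\rho_{i_t}(v)^2 .$$

Note that $Z$ involves only residuals of the initial error. By (1), the Cauchy-Schwarz inequality and (2),

$$1-x\le a(v-e^{(m)},v)=\omega\sum_{t<m}a_{i_t}(T_{i_t}e^{(t)},T_{i_t}v)\le\Big(\frac{\omega}{2-\omega}(1-x^2)Z\Big)^{1/2}.$$

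Hence

$$\frac{1-x}{1+x}\le\frac{\omega}{2-\omega}\,Z. \tag{5}$$

The left-hand side is convex and decreasing in $x$. If $m$ is the step count of a rule, then $Ex\le\varepsilon$, and Jensen's inequality gives $EZ\ge c_-$ for every $v$.

For a), let $v$ be a minimizer in the definition of $\mu_S$. Then $Z\le m\mu_S$. For b), take a minimizer for $\mu_k(p)$. Since $P(i_t=i)\le kp_i$, we have $EZ\le m\mu_k(p)$. For c), let $w$ be the average of the distributions of $i_0,\dots,i_{m-1}$, and take a minimizer for $\mu(w)$. Then $EZ=m\mu(w)\le m\mu_*$. This proves the lower bounds.

The upper bounds for $M_S$ and $M_p$ follow by iterating (2). For $M_{p,k}$, fix the current error and let $P_s$ be the $p$-probability of $\{i:\rho_i^2>s\}$. The expected maximum of $\rho_i^2$ over the candidates is

$$\int_0^\infty\big(1-(1-P_s)^k\big)\,ds\ \ge\ \frac12\int_0^\infty\min\{1,kP_s\}\,ds\ \ge\ \frac12\sum_iw_i\rho_i^2$$

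for every probability vector $w\le kp$. Iterating (2) again finishes the proof. ∎

The central result is that $\mu_S$ cannot be much larger than $\mu_*$.

**Theorem 2** *Set $C_0:=\pi/2$ and $C_q:=\big(\sqrt{2\ln(4q+1)}+3/2\big)^2$ for $q\ge1$. Every splitting of redundancy $q$ satisfies*

$$\mu_S\le C_q\,\mu_*. \tag{6}$$

*Consequently, there is a probability vector $p$, depending only on the splitting, such that for all $0<\omega<2$ and $0<\varepsilon<1$*

$$M_p\le\Big\lceil\frac{\chi(\varepsilon)\,C_q}{(2-\omega)^2}\,M_{\rm opt}\Big\rceil,\qquad \chi(\varepsilon):=2\,\frac{1+\varepsilon}{1-\varepsilon}\,\ln\frac1\varepsilon. \tag{7}$$

**Proof.** Estimate (7) follows from (6) and Theorem 1 for any $p$ with $\mu(p)=\mu_*$. To prove (6), we construct a random vector that has no decomposition of small $\ell^1$ norm.

On $V_1\times\dots\times V_N$, write

$$Rx:=\sum_iR_ix_i,\qquad \|x\|_1:=\sum_i\|x_i\|,\qquad \langle x,y\rangle:=\sum_ia_i(x_i,y_i).$$

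The kernel $K$ of $R$ has dimension $q$. The compact convex set $\{Rx:\|x\|_1\le1\}$ has the support function $v\mapsto\max_i\rho_i(v)$, so it contains the ball of radius $\sqrt{\mu_S}$. In other words,

$$\min_{Rx=v}\|x\|_1\le\|v\|/\sqrt{\mu_S},\qquad v\in V. \tag{8}$$

Next, consider the bilinear function $\sum_ip_i\operatorname{tr}(XR_iT_i)$, where $p$ is a probability vector and $X$ is a self-adjoint positive semidefinite operator on $V$ of trace one. By the minimax theorem it has a saddle point $(p,X)$. Its value is $\mu(p)=\mu_*$. Let $v$ be a centered Gaussian vector with covariance $X$, and put $g_i:=T_iv/\sqrt{\mu_*}$. Then

$$E\|v\|^2=1,\qquad E\|g_i\|^2\le1\ \text{ for all }i,\qquad E\|g_i\|^2=1\ \text{ if }p_i>0 .$$

The operator $\sum_ip_iR_iT_i-\mu_*I$ is positive semidefinite, and its quadratic form at $v$ has mean zero. It therefore annihilates $v$ almost surely. Thus $x:=(p_ig_i)_i$ satisfies $Rx=\sqrt{\mu_*}\,v$, and (8) gives

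$$ED\le\sqrt{\mu_*/\mu_S},\qquad D:=\min_{z\in K}\|x+z\|_1. \tag{9}$$

It remains to bound $ED$ from below. Each $\|g_i\|^2$ is distributed as $\sum_l\theta_l\xi_l^2$, with independent standard normal $\xi_l$ and weights $\theta_l\ge0$ of sum $E\|g_i\|^2$. If $q=0$, concavity of the square root yields

$$ED=\sum_ip_iE\|g_i\|\ge E|\xi_1|=\sqrt{2/\pi},$$

which proves (6) in this case.

Now let $q\ge1$ and $t:=\sqrt{2\ln(4q+1)}$. We truncate the $g_i$ at level $t$:

$$g_i=b_i+y_i,\qquad b_i:=g_i\min\{1,t/\|g_i\|\},\qquad \|y_i\|=(\|g_i\|-t)_+ .$$

Let $h(s):=s(s-t)_+$. The function $s\mapsto h(\sqrt s)=(s-t\sqrt s)_+$ is convex and vanishes at zero. Convexity and an integration by parts give

$$Eh(\|g_i\|)\le Eh(|\xi_1|)=P(|\xi_1|>t)=:\tau .$$

Since $s(s'-t)_+\le h(s)+h(s')$ for $s,s'\ge0$, we also have

$$E\big(\|g_j\|\,\|y_i\|\big)\le2\tau\qquad\text{for all }i,j. \tag{10}$$

Let $z$ attain the minimum in (9). Then $\|z\|_1\le2\|x\|_1$. Moreover $\langle g,z\rangle=a(v,Rz)/\sqrt{\mu_*}=0$, so $\langle b,z\rangle=-\langle y,z\rangle$. Therefore

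$$tD\ge\langle b,x+z\rangle=\sum_ip_i\big(\|g_i\|^2-h(\|g_i\|)\big)-\langle y,z\rangle. \tag{11}$$

Fix an Auerbach basis $z^1,\dots,z^q$ of $(K,\|\cdot\|_1)$, obtained by maximizing the absolute determinant over $q$-tuples of unit vectors. By Cramer's rule, the coordinates of $z$ in this basis are at most $\|z\|_1$ in modulus. Hence

$$|\langle y,z\rangle|\le2\sum_jp_j\|g_j\|\sum_{l=1}^q\sum_i\|y_i\|\,\|z^l_i\|.$$

The basis is not random, so by (10) the right-hand side has expectation at most $4q\tau$. Using $\tau\le\sqrt{2/\pi}\,t^{-1}\exp(-t^2/2)$, we obtain from (11)

$$ED\ge\frac{1-(4q+1)\tau}{t}\ge\frac{t-0.8}{t^2}\ge\frac1{t+3/2}.$$

The last step uses $t\ge\sqrt{2\ln5}>12/7$. Together with (9), this proves (6). ∎

Several remarks follow.

- Let $\omega=1$. Since $\chi(1/2)C_0=3\pi\ln2<7$, every direct splitting has $M_p\le7M_{\rm opt}$ for $\varepsilon=1/2$. This covers point and block Gauss-Seidel steps for every symmetric positive definite matrix. As $\varepsilon\to1$ we have $\chi(\varepsilon)\to4$. The constant in (7) then tends to $2\pi$ for $q=0$, and to $4C_q=(8+o(1))\ln q$ for large $q$.

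- For direct splittings and fixed $\omega,\varepsilon$, the two theorems give a converse to [4, Theorem 1]. In the notation of that paper, $M_{\rm opt}$ is comparable to the infimum of $\sum_i\gamma_i/\lambda_{\min}$ over all scalings. The upper stability constant plays no role.

- Once the probabilities are optimal, extra candidates help only logarithmically:
$$\mu_k(p')\le(2+2\ln k)\,\mu_*\qquad\text{for every }p'.$$
Indeed, for $w\le kp'$ and $s\ge0$, the Gaussian vector above satisfies
$$\sum_iw_i\|g_i\|^2\le s+k\sum_ip'_i(\|g_i\|^2-s)_+ .$$
By convexity, $E(\|g_i\|^2-s)_+\le E(\xi_1^2-s)_+\le2\exp(-s/2)$. Now maximize over $w$, take expectations, and put $s=2\ln k$. For uniform $p'$ and $k=N$ this gives $\mu_S\le(2+2\ln N)\mu_*$, a bound of the type in [9]. It is better than (6) when there are few subspaces with large overlap.

- The lower bounds concern the worst initial error and a prescribed reduction. They are not bounds on asymptotic convergence rates. Theorem 3 c) below shows that the factor $\ln(1/\varepsilon)$ in (7) is necessary. Our constants also deteriorate as $\omega\to2$, so there is no conflict with the acceleration of tuned SOR methods.

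## 4. Examples

We first show that (7) is sharp for the step counts themselves.

**Theorem 3** *Let $\omega=1$.*

*a) Let $\eta>0$. For every $\varepsilon$ close enough to $1$, there is a basis with*
$$M_{\rm rand}\ge(2\pi-\eta)M_{\rm opt}.$$
*For every sufficiently large $q$, and every $\varepsilon$ close enough to $1$ depending on $q$ and $\eta$, there is a frame of redundancy at most $q$ with*
$$M_{\rm rand}\ge(8-\eta)(\ln q)\,M_{\rm opt}.$$
*In both cases one can also require $M_{\rm rand}\ge1/\eta$.*

*b) For every sufficiently large $q$, there is a frame of redundancy at most $q$ with $M_{\rm rand}\ge\frac14(\ln q)\,M_S$ for all $\varepsilon\le1/2$.*

*c) There is an absolute constant $c>0$ such that, for all $q\ge0$ and $\varepsilon\le1/2$, some splitting of redundancy at most $q$, not necessarily with exact solves, has*
$$M_{\rm rand}\ge c\,\ln(2+q)\,\ln(1/\varepsilon)\,M_{\rm opt}.$$

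**Proof.** *Two auxiliary systems.* We construct unit vectors $u_1,\dots,u_n$ in a Euclidean space $H$, a subspace $W$ of dimension $r$, and numbers $b,G>0$ such that

$$\|\Pi_Wu_i\|^2\le b\quad(1\le i\le n),\qquad \max_i(y,u_i)^2\ge\frac{Gb}{r}\|y\|^2\quad(y\in H). \tag{12}$$

Here $\Pi_W$ is the orthogonal projector onto $W$.

The first system is a basis, with $G$ arbitrarily close to $\pi/2$ and $r$ arbitrarily large. Fix $\delta>0$. Let $z_1,\dots,z_n$ be the union of $n/r$ independent, uniformly random orthonormal bases of $\mathbb R^r$. By the law of large numbers and equicontinuity, $n^{-1}\sum_i|(z_i,y)|$ converges almost surely, uniformly over unit vectors $y$, to the spherical mean $c_r$ of the modulus of one coordinate. Since $rc_r^2\to2/\pi$, for large $r$ we can choose $n$ and the $z_i$ so that

$$\Big\|\sum_is_iz_i\Big\|^2\le\Big(\frac2\pi+\delta\Big)\frac{n^2}{r}\|s\|_\infty^2,\qquad s\in\mathbb R^n .$$

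The matrix $\Pi:=\frac rn\big((z_i,z_j)\big)_{i,j}$ is an orthogonal projector of rank $r$ with diagonal entries $r/n$. Put $A:=\sigma(I-\Pi+\delta\Pi)$, where $\sigma$ normalizes the diagonal to one. Let $H$ be $\mathbb R^n$ with the scalar product given by $A$, let the $u_i$ be the coordinate vectors, and let $W$ be the range of $\Pi$. The first part of (12) holds with $b=\sigma\delta r/n$. For $s=Ay$,

$$\|y\|^2=s^TA^{-1}s\le\frac{n}{\sigma\delta}\Big(\frac2\pi+2\delta\Big)\|s\|_\infty^2,$$

so the second part holds with $G=(2/\pi+2\delta)^{-1}$.

For the second system, let $G$ be a large integer, $r=G^2$, $H=W=\mathbb R^r$ and $b=1$. Put $s:=G^{-1/2}+1/r$. For a fixed unit vector $y$, a uniformly random unit vector $u$ satisfies $|(y,u)|\ge s$ with probability at least

$$P_0:=r^{-1}(1-s^2)^{r/2}=\exp\big(-(1+o(1))G/2\big).$$

To see this, project the two caps onto their bases, and note that the area of the sphere is at most $2r$ times the volume of the unit ball in $\mathbb R^{r-1}$. The sphere has a $1/r$-net of at most $(3r)^r$ points. By the union bound, there are $n=\lfloor r\ln(3r)/P_0\rfloor+1$ unit vectors with $\max_i|(y,u_i)|\ge s$ on the whole net. This gives (12). For large $q$ we can thus have $n\le q$ and $G=(2-o(1))\ln q$.

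*Part a).* Fix a large integer $L$ and a small $\delta>0$. Take either system with $r\ge4LG/\delta^2$. In $V=H\oplus\mathbb R^n$, with $f_i$ the coordinate vectors of the second summand, consider the frame

$$u_i^\pm:=\sin\theta\,u_i\pm\cos\theta\,f_i,\qquad i=1,\dots,n .$$

It has the same redundancy as $\{u_i\}$. We let $\theta\to0$ with all other parameters fixed, and define $\varepsilon$ by

$$1-\varepsilon^2=(4L-5)\,\theta^2\,Gb/r .$$

We claim that $M_{\rm opt}\le L$ for small $\theta$. Let $e^{(0)}=y\oplus x$ be a unit vector. If $\|x\|^2\ge\theta$, a suitable single step lowers the squared error by at least $\theta\cos^2\theta/n>1-\varepsilon^2$. Otherwise, (12) provides an $i$ with $(y,u_i)^2\ge(1-\theta)Gb/r$. We then alternate between $u_i^+$ and $u_i^-$. Only the error component in $\operatorname{span}\{u_i,f_i\}$ changes, and each step after the first multiplies its norm by $\cos2\theta$. So $L$ steps lower the squared error by at least

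$$\big(1-\cos^{2L-2}2\theta\big)(1-\theta)\frac{Gb}r=(4L-4+o(1))\,\theta^2\,\frac{Gb}r .$$

This proves the claim.

Now let $p$ be any distribution with $m:=M_p\le4LG$, and let $\bar p_i$ be the total probability of the pair $u_i^\pm$. At most $m/\delta\le\delta r$ pairs have $\bar p_i>\delta/m$. The vectors in $W$ orthogonal to the corresponding $u_i$ form a space of dimension at least $(1-\delta)r$. Averaging over an orthonormal basis of this space, we find in it a unit vector $y$ with

$$\sum_i\bar p_i(y,u_i)^2\le\frac{b}{(1-\delta)r}.$$

Start from $e^{(0)}=y\oplus0$. By induction, during the first $m$ steps all residuals are $O(\theta)$ and the $H$-component is $y+O(\theta^2)$, uniformly in $y$ and in the index sequence. The coordinate $x_i$ changes only when pair $i$ is visited. It is zero before the first visit. After any visit, the vanishing of the corrected residual gives $|x_i|=\theta|(y,u_i)|+O(\theta^3)$.

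Up to $o(\theta^2)$, a first visit therefore lowers the squared error by $\theta^2(y,u_i)^2$, and a later visit by at most four times as much. If $(y,u_i)\ne0$, the probability of an earlier visit is at most $m\bar p_i\le\delta$. Hence

$$1-\varepsilon^2\le1-E\|e^{(m)}\|^2\le m\,\theta^2\,\frac{(1+3\delta)b}{(1-\delta)r}+o(\theta^2),$$

uniformly in $p$. It follows that

$$M_{\rm rand}\ge(4L-5)\,G\,\frac{1-\delta}{1+3\delta}-o(1).$$

Since $M_{\rm opt}\le L$, part a) follows by taking $L$ large and $\delta$ small.

*Part b).* For the random order, $Ee^{(m)}=(I-\sum_ip_iR_iT_i)^me^{(0)}$. Starting from an eigenvector of $\sum_ip_iR_iT_i$ for $\mu(p)$ and using Jensen's inequality, we get

$$M_{\rm rand}\ge\frac{\ln(1/\varepsilon)}{2\mu_*}\qquad\text{if }\mu_*\le1/2. \tag{13}$$

The second auxiliary system has $\mu_S\ge1/G$, and taking traces shows $\mu_*\le1/G^2$. By Theorem 1, $M_S\le3G\ln(1/\varepsilon)$. So $M_{\rm rand}/M_S\ge G/6\ge\frac14\ln q$ for large $q$.

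*Part c).* For $q<41^2$, apply (13) to an orthonormal basis of $\mathbb R^2$. Otherwise, let $r=\lfloor\log_{41}q\rfloor$ and $V=\mathbb R^r$. Take a $1/20$-net of the unit sphere with at most $41^r$ points. For each net point $u$, use the damped step $e\mapsto e-\varepsilon(e,u)u$, which corresponds to $R_us=\sqrt\varepsilon\,su$. Add one exact step along a unit vector $u_0$. The trace over $u_0^\perp$ shows $\mu_*\le\varepsilon/(r-1)$, so by (13)

$$M_{\rm rand}\ge\frac{(r-1)\ln(1/\varepsilon)}{2\varepsilon}.$$

An informed rule can steer the error towards $u_0$. Normalize the current error $e$, and suppose that its angle $\vartheta$ with $u_0$ is at least $\varepsilon$. Write $u_0=\cos\vartheta\,e+\sin\vartheta\,f$ with a unit vector $f\perp e$, and use a net point within $1/20$ of $(e-f)/\sqrt2$. The new error is within $\varepsilon/10$ of

$$(1-\varepsilon/2)\,e+(\varepsilon/2)f .$$

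This vector has norm at least $3/4$, and it is turned towards $u_0$ by an angle between $\varepsilon/2$ and $\varepsilon$. The perturbation changes its direction by at most $\varepsilon/4$. So $\vartheta$ drops by at least $\varepsilon/4$ per step until $\vartheta<\varepsilon$. The exact step then achieves the required reduction. Thus $M_{\rm opt}\le4\pi/\varepsilon+1$, and c) follows. ∎

Our second example is the multilevel generating system used in the experiments of [4], now with a discontinuous coefficient. Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\mathcal T_j$ be its partition into cubes of side $2^{-j}$. Let $U_j\subset H_0^1(\Omega)$ be the multilinear finite element space on $\mathcal T_j$. For $1\le j_0<J$, set

$$V=U_J,\qquad a(u,v)=\int_\Omega\alpha\,\nabla u\cdot\nabla v\,dx,$$

where $\alpha>0$ is constant on each cube of $\mathcal T_{j_0}$ and otherwise arbitrary. Level $j_0$ of the splitting is the single subspace $U_{j_0}$. For $j_0<j\le J$, level $j$ consists of the spans of the individual nodal functions of $U_j$. All solves are exact, and $N\approx2^{dJ}$. The experiments of [4] correspond to $d=2$, $\alpha=1$ and $j_0=1$.

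Let $\hat p$ be the distribution that picks level $j$ with probability proportional to $2^j$, and then a subspace uniformly within that level. Put

$$\kappa_J:=J^2\quad(d=2),\qquad \kappa_J:=2^{(d-2)J}\quad(d\ge3).$$

**Theorem 4** *For this splitting, the following holds with constants $c,C>0$ that depend only on $d$, $\omega$ and $\varepsilon$.*

*a) For every such $\alpha$, each of $M_{\rm opt}$, $M_S$ and $M_{\hat p}$ lies between $cN$ and $CN$.*

*b) For uniform $p$, every such $\alpha$ and every $k\ge1$, we have $M_{p,k}\le CN(1+\kappa_J/k)$. For $j_0=2$ and each $J\ge3$, there is an $\alpha$ for which every rule choosing among $k$ uniformly drawn candidates has step count at least $cN(1+\kappa_J/k)$.*

The upper bounds use Yserentant's hierarchical decomposition [18]. That extra work on coarse levels can compensate for its instability is familiar from stabilized multilevel cycles [17]. The bad coefficient has a cross point, as in Oswald's examples for the BPX preconditioner [14].

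**Proof.** *Upper bounds.* Put $\Gamma_n:=n+1$ for $d=2$ and $\Gamma_n:=2^{(d-2)n}$ for $d\ge3$. We use the discrete Sobolev inequality

$$2^{-j(d-2)}(\operatorname{osc}_Qv)^2\le C\,\Gamma_{J-j}\int_Q|\nabla v|^2dx,\qquad Q\in\mathcal T_j,\ j\le J,\ v\in U_J. \tag{14}$$

To obtain it, bound the deviation of $v(x)$ from its mean over $Q$ by $C\int_Q|\nabla v(y)|\,|x-y|^{1-d}dy$. The inverse inequality on the cells near $x$ allows us to replace $|x-y|$ by $|x-y|+2^{-J}$. The Cauchy-Schwarz inequality then gives (14).

With $I_j$ denoting nodal interpolation, write $v=I_{j_0}v+\sum_{j_0<j\le J}(I_j-I_{j-1})v$. Expanding the differences into nodal functions gives a decomposition $v=\sum_iv_i$. On the closure of $Q\in\mathcal T_{j-1}$, the nodal values of $(I_j-I_{j-1})v$ are bounded by $\operatorname{osc}_Qv$. On $Q\in\mathcal T_{j_0}$ we have $|\nabla I_{j_0}v|\le C2^{j_0}\operatorname{osc}_Qv$. Since $\alpha$ is constant on all these cubes, (14) yields

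$$\sum_{i\text{ on level }j}\|v_i\|^2\le C\,\Gamma_{J-j}\|v\|^2,\qquad j_0\le j\le J. \tag{15}$$

For every positive probability vector $w$,

$$\|v\|^2\le\sum_i\rho_i(v)\|v_i\|\le\Big(\sum_iw_i\rho_i(v)^2\Big)^{1/2}\Big(\sum_i\frac{\|v_i\|^2}{w_i}\Big)^{1/2}. \tag{16}$$

On level $j$ we have $\hat p_i\ge c\,2^{(d-1)(J-j)}/N$, and $\sum_n\Gamma_n2^{-(d-1)n}<\infty$. So (15) and (16) give $\mu_S\ge\mu(\hat p)\ge c/N$.

For b), choose a probability vector $w$ with $\min\{\hat p_i,k/N\}\le w_i\le k/N$. Then $1/w_i\le1/\hat p_i+N/k$. Since $\sum_{n\le J}\Gamma_n\le C\kappa_J$, we obtain

$$\mu_k(p)\ge\mu(w)\ge\frac{c}{N(1+\kappa_J/k)}.$$

Theorem 1 now gives all the upper bounds.

*Lower bound in a).* Let $v$ be the sum of the normalized level-$J$ nodal functions at the centers of the cubes of $\mathcal T_{J-1}$. Their supports are these cubes, so $\|v\|^2=2^{d(J-1)}$. On each cube, $\alpha$ is constant and multilinear functions are harmonic. Hence $v$ is $a$-orthogonal to $U_{J-1}$. A level-$J$ nodal function overlaps at most $2^d$ of the cubes, so all $\rho_i(v)\le2^d$. Thus $\mu_S\le C/N$, and Theorem 1 a) applies.

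*Lower bound in b).* In view of (3), Theorem 1 b) and $\mu_S\le C/N$, it suffices to find $\alpha$ and $v\ne0$ with

$$\sum_i\rho_i(v)^2\le C\kappa_J^{-1}\|v\|^2. \tag{17}$$

Let $z$ be the center of $\Omega$. For $2\le l\le J$, let $Q_l^\pm$ be the closed cube with opposite vertices $z$ and $z\pm2^{-l}(1,\dots,1)$. Set $\alpha=1$ on $Q_2^+\cup Q_2^-$, and $\alpha=2^{-(d+1)J}$ elsewhere. Let $F_l(u)$ be the mean of $u$ over $Q_l^+$ minus its mean over $Q_l^-$. Define $v^l\in V$ by $a(v^l,u)=F_l(u)$ for all $u\in V$. We claim that

$$\Big(\sum_{i\text{ on level }j}\rho_i(v^l)^2\Big)^{1/2}\le C\,2^{l(d-2)/2}\,2^{-|j-l|}. \tag{18}$$

A nodal function $\phi$ of height one on level $j>2$ with $F_l(\phi)\ne0$ has a full cell of its support in $Q_2^+\cup Q_2^-$. So $\|\phi\|^2\ge c\,2^{-j(d-2)}$. There are three cases.

- If $j>2$ and $j\ge l$, there are at most $C2^{d(j-l)}$ such functions, and $|F_l(\phi)|\le C2^{-d(j-l)}$.
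- If $2<j<l$, there are at most $C$ of them. Both means differ from $\phi(z)$ by at most $C2^{j-l}$, so $|F_l(\phi)|\le C2^{j-l}$.
- If $j=2$, the same comparison with $u(z)$ gives $|F_l(u)|\le C2^{-l}\|u\|$ for $u\in U_2$.

These estimates prove (18).

Next, let $u\in U_J$ have the nodal values $\pm\psi(x)$ at the nodes $x\ne z$ of $Q_2^\pm$, and zero at all other nodes, where

$$\psi(x):=1\quad(d\ge3),\qquad \psi(x):=J^{-1}\log_2\big(1+2^J|x-z|\big)\quad(d=2).$$

Since $|u|\le1$, its energy outside $Q_2^+\cup Q_2^-$ is at most $C2^{-(d-1)J}$.

For $d\ge3$, the gradient of $u$ in $Q_2^\pm$ is confined to the cells at $z$. So $\|u\|^2\le C2^{-(d-2)J}$, while $F_2(u)\ge c$. For $v=v^2$ we get $\|v\|^2\ge F_2(u)^2/\|u\|^2\ge c\kappa_J$. By (18), $\sum_i\rho_i(v)^2\le C$, and (17) follows.

For $d=2$, we have $|\nabla u(x)|\le CJ^{-1}(2^{-J}+|x-z|)^{-1}$ in $Q_2^\pm$, so $\|u\|^2\le C/J$. For $l<J$, we have $\pm u\ge(J-l)/(2J)$ on the quarter of $Q_l^\pm$ farthest from $z$, and $\pm u\ge0$ throughout $Q_2^\pm$. Hence $\sum_lF_l(u)\ge cJ$. For $v=\sum_lv^l$ this gives $\|v\|^2\ge cJ^3$. By (18), each level contributes at most $C$ to $\sum_i\rho_i(v)^2$, so this sum is at most $CJ$. Again (17) follows. ∎

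For this coefficient and $d=3$, the estimate of [4] with its standard normalization guarantees only $O(N^{4/3})$ steps. That is the correct order for the uniform random rule, whereas the Southwell rule needs $O(N)$ steps without any tuning. The combined rule with uniform candidates matches the Southwell rule only when $k$ is at least of order $N^{1/3}$, or $(\ln N)^2$ for $d=2$. So the success of small $k$ observed in [4] for the Poisson problem is not uniform in the coefficient. With the distribution $\hat p$, which does not depend on $\alpha$, a single candidate suffices.

Finally, all our bounds count subspace corrections, not arithmetic operations. Corrections on coarse levels may cost more than those on fine levels, and the Southwell rule must also locate the largest residual. The distribution in Theorem 2 solves a semidefinite program, and we do not claim that it is cheap to compute in general.
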